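\documentclass[10pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\let\VEC\mathbf
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Duration-differentiated Energy Services with Finitely Many Indivisible Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A load that needs a fixed power for a given number of time slots, no matter which ones, can follow a variable renewable supply. Nayyar, Negrete-Pincetic, Poolla and Varaiya showed that a forward market for such services has an efficient competitive equilibrium when consumers form a continuum. In this paper we consider finitely many consumers with on/off loads. Each buys services of total power at most $L$ from a compact menu and has an arbitrary nonnegative, upper semicontinuous utility function. The supply over $T$ slots is known up to its order. An exact equilibrium may then fail to exist. We show that additional energy $8LT$, the consumption of eight loads of size $L$, suffices for prices under which every consumer receives a most preferred bundle and welfare is at least the continuum optimum. The schedule is causal, and its additional power never exceeds $O(L\log\log T)$. For each strictly positive supply profile we determine the worst case over consumers up to absolute constants. The additional energy is of order $LT$ and the peak additional power is of order $L\log(2\kappa)$, where $\kappa\le 1+\log_2T$ counts the scales at which the generation duration curve rises. The lower bound on the peak uses consumers who may buy two services.
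\end{abstract}

\section{Introduction}\label{sec-intro}

Wind and solar generation cannot be dispatched, and balancing them with reserves is expensive. Flexible loads can take over part of this task if there is a market that rewards their flexibility. One such market, proposed in \cite{cont,finite}, trades \emph{duration-differentiated} (DD) services. A service specifies a power level and a number of time slots, and the supplier chooses the slots.

The main theorem of Nayyar, Negrete-Pincetic, Poolla and Varaiya \cite[Theorem 6]{cont} states that this market has an efficient competitive equilibrium, without any concavity of utilities. It assumes a continuum of consumers. That assumption makes aggregate demand convex, and it lets the supplier fill each slot exactly. With finitely many on/off loads both properties are lost. For finite populations, \cite{finite} obtains an equilibrium when all consumers draw 1~kW and share one utility function, which is convex or concave in the duration. Later work adds deadlines and arrival times to the services \cite{cqv,mamd}; see also \cite{bitarxu} for deadline-differentiated pricing.

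There are general ways to repair a nonconvex market by perturbing its supply \cite{starr,nv,mw}, and they have been applied to electricity \cite{abdk}. For unrestricted preferences, the Shapley--Folkman bounds used in \cite{starr,mw} grow polynomially with the number of commodities, which here is the number of slots $T$. A better tool for DD services is the repeated halving of fractional variables, due to Karmarkar and Karp \cite{kk} in bin packing and Bohus \cite{bohus} in discrepancy theory, and used recently for weighted prefix constraints in \cite{blrt}. If each consumer draws at most $L$ kW, applying that method slot by slot gives additional power of order $L\log T$ and additional energy of order $LT\log T$.

In this paper we determine how much additional supply is needed to replace the continuum. As in \cite{cont}, the supply is known up to its order. Consumers may buy several services of total power at most $L$, and may value them by any nonnegative upper semicontinuous function on a compact menu. We ask for prices under which every consumer chooses optimally and the supplier earns at least the maximum revenue obtainable from its own supply. Welfare is then at least the continuum optimum.

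Theorem \ref{thm:market} shows that additional energy $8LT$ always suffices. The average additional power is thus that of eight consumers, whatever the number of consumers or slots. The same schedule is causal and has peak additional power at most $(4\lceil\log_2\kappa\rceil+13)L$, where $\kappa\le1+\log_2T$ is an index read off the generation duration curve. Theorem \ref{thm:lower} shows that both bounds have the right order for \emph{every} strictly positive supply profile. In particular, the worst peak over all profiles is of order $L\log\log T$.

The upper bounds, and the lower bound on energy, apply to consumers who buy a single service, as in \cite{cont}. The lower bound on the peak uses bundles of two services. We do not determine the optimal peak for single-service consumers with arbitrary power levels.

Scheduling of indivisible loads is treated in \S\ref{sec-adequacy}. The market and the main theorem are in \S\ref{sec-market}, and two special cases are in \S\ref{sec-cases}. Lower bounds on the gap between the finite and continuum markets are proved in \S\ref{sec-compare}, and \S\ref{sec-conclusions} concludes.

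\subsection*{Notation}
Slots are numbered $1,\dots,T$ and vectors are in boldface. We write $z_+=\max\{z,0\}$. A \emph{profile} is a vector $\VEC x$ with $x_1\ge\dots\ge x_T\ge0$. Its $u$th smallest entry is $x_{(u)}=x_{T+1-u}$, and its \emph{tail energy} is
\[
S_{\VEC x}(u)=x_{(1)}+\dots+x_{(u)},\qquad u=0,\dots,T,
\]
extended to $[0,T]$ by linear interpolation. Tail energy is convex in $u$ and linear in $\VEC x$. The profile $\VEC e^h$ consists of $h$ ones followed by zeros, and $\VEC 1=\VEC e^T$.

\section{Adequacy Conditions}\label{sec-adequacy}

We first show how a bound on tail energies yields a schedule for indivisible loads.

\textbf{Loads} There are finitely many loads. Load $k$ needs $\ell_k\in(0,L]$ kW in $h_k\in\{1,\dots,T\}$ slots. A \emph{schedule} is an array $A(k,t)\in\{0,1\}$ with $\sum_tA(k,t)=h_k$.

\textbf{Supply} Slot $t$ offers $q_t\ge0$ kW. The \emph{supply profile} $\VEC p$ is the non-increasing rearrangement of $\VEC q$. A scheduling rule is \emph{causal} if its decision in slot $t$ depends only on the loads, on $\VEC p$ and on $q_1,\dots,q_t$.

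\textbf{Demand} The \emph{demand profile} is $\VEC d=\sum_k\ell_k\VEC e^{h_k}$, so that
\begin{equation}\label{eq:tail}
S_{\VEC d}(u)=\sum_k\ell_k(h_k-T+u)_+ .
\end{equation}

\subsection{Adequacy}

\begin{definition}
The \emph{additional power} used by a schedule in slot $t$ is $a_t=\big(\sum_k\ell_kA(k,t)-q_t\big)_+$. Its \emph{peak} is $\max_ta_t$, and the \emph{additional energy} is $\sum_ta_t$.
\end{definition}

Load $k$ is on in at least $(h_k-T+u)_+$ of any $u$ slots. Hence, if $B$ consists of $u$ slots of smallest supply, every schedule satisfies
\begin{equation}\label{eq:nec}
\sum_{t\in B}a_t\ \ge\ S_{\VEC d}(u)-S_{\VEC p}(u).
\end{equation}
For a continuum of loads, the condition $S_{\VEC d}\le S_{\VEC p}$ is necessary and sufficient for service without additional power \cite[Theorem 2]{cont}. For indivisible loads it is only necessary.

\subsection{Allocation}

We use the Longest Leftover Duration First rule of \cite{cont}, modified so that the last load admitted in a slot may overshoot.

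\begin{lemma}\label{lem:lldf}
Let $\hat{\VEC q}$ be a permutation of a profile $\hat{\VEC p}$ with $S_{\VEC d}\le S_{\hat{\VEC p}}$. In each slot $t$, switch on unfinished loads in non-increasing order of leftover duration, stopping as soon as their total power is at least $\hat q_t$ or none remains. This rule completes all loads and uses at most $\hat q_t+L$ kW in slot $t$.
\end{lemma}

\begin{proof}
The power bound follows from $\ell_k\le L$. Let $y_k$ be the leftover duration of load $k$ when $n$ slots remain. We claim that, for every set $B$ of remaining slots,
\begin{equation}\label{eq:inv}
\sum_k\ell_k(y_k-n+|B|)_+\le\sum_{t\in B}\hat q_t .
\end{equation}
For $n=T$ this follows from \eqref{eq:tail} and the hypothesis.

Suppose \eqref{eq:inv} holds just before slot $\tau$, and let $y'_k$ be the leftover durations just after it. Let $B$ be a set of later slots and put $s=n-1-|B|\ge0$. We must bound $\sum_k\ell_k(y'_k-s)_+$.

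If every load with $y_k>s$ is on in slot $\tau$, this sum equals $\sum_k\ell_k(y_k-s-1)_+$, and \eqref{eq:inv} for $B$ gives the bound. Otherwise some load with $y_k>s$ is off. Then all loads that are on have $y_k>s$, and their total power is at least $\hat q_\tau$. Applying \eqref{eq:inv} to $B\cup\{\tau\}$ gives
\[
\sum_k\ell_k(y'_k-s)_+\le\sum_k\ell_k(y_k-s)_+-\hat q_\tau\le\sum_{t\in B}\hat q_t .
\]
This proves the claim. At $n=0$ and $B=\emptyset$ it says that every $y_k$ is zero.
\end{proof}

\subsection{Additional Power Procurement}

One rule controls both the peak and the additional energy.

\begin{theorem}\label{thm:procure}
Let $0\le E\le\rho T$, and suppose that
\begin{equation}\label{eq:short}
S_{\VEC d}(u)\le S_{\VEC p}(u)+\min\{\rho u,E\},\qquad u=1,\dots,T.
\end{equation}
Then a causal rule serves all loads, for every ordering $\VEC q$ of $\VEC p$, with peak at most $\rho+L$ and additional energy at most $E+LT$.
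\end{theorem}

\begin{proof}
By continuity there is a level $\theta$ with $\sum_t\min\{\rho,(\theta-p_t)_+\}=E$. The function $\phi(s)=s+\min\{\rho,(\theta-s)_+\}$ is non-decreasing, so $\hat p_t=\phi(p_t)$ defines a profile.

Let $u'$ and $u''$ be the numbers of entries of $\VEC p$ that are at most $\theta-\rho$ and at most $\theta$, respectively. Then $S_{\hat{\VEC p}}(u)=S_{\VEC p}(u)+\rho u$ for $u\le u'$, and $S_{\hat{\VEC p}}(u)=S_{\VEC p}(u)+E$ for $u\ge u''$. By \eqref{eq:short}, $S_{\VEC d}\le S_{\hat{\VEC p}}$ on both ranges. On $[u',u'']$ the function $S_{\hat{\VEC p}}$ is affine and $S_{\VEC d}$ is convex, so the inequality holds there too.

Apply Lemma \ref{lem:lldf} with $\hat q_t=\phi(q_t)$. The resulting rule is causal and has $a_t\le\min\{\rho,(\theta-q_t)_+\}+L$.
\end{proof}

\section{Market Implementation}\label{sec-market}

Trading takes place before the first slot, and all participants take prices as given. The market is specified as follows.

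\begin{itemize}
\item Services: The service $(\ell,h)$ is an on/off load of $\ell$ kW for $h$ slots, and costs $\pi_h\ell$. A \emph{bundle} is a profile $\VEC b$ with $b_1\le L$. It stands for the services $(b_h-b_{h+1},h)$ of positive power, where $b_{T+1}=0$, and these are scheduled separately. The cost of a bundle, or of any profile, is the linear function
\[
\Pi(\VEC b)=\sum_{h=1}^T\pi_h(b_h-b_{h+1}).
\]
\item Consumers: Consumer $i\in\{1,\dots,N\}$ has a compact menu $X_i$ of bundles containing $\VEC 0$. Her utility $U_i:X_i\to[0,\infty)$ is upper semicontinuous, with $U_i(\VEC 0)=0$, and her net benefit is $U_i(\VEC b)-\Pi(\VEC b)$. She is a \emph{single-service} consumer if all her bundles have the form $\ell\VEC e^h$.
\item Supplier: The supplier has free power with a known profile $\VEC p$. It learns $q_t$ at the start of slot $t$.
\end{itemize}

\begin{remark}
Only boundedness and measurability of utilities are assumed in \cite{cont}, but some further regularity is needed even for a continuum. Take $T=1$, $p_1=1$, and a unit mass of consumers with utility $1$ if $\ell>1$ and $0$ otherwise. The supremum of welfare is $1$, and it is not attained.
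\end{remark}

\subsection{Social Welfare Problem}

Our benchmark is the continuum market in which each consumer is replaced by a unit mass of copies of herself. The set
\[
H_i=\{(\VEC b,v):\VEC b\in X_i,\ 0\le v\le U_i(\VEC b)\}
\]
is compact, and the optimal welfare of that market is
\begin{equation}\label{eq:W}
W(\VEC p)=\max\Big\{\sum_iv_i\ :\ (\VEC x^i,v_i)\in\conv H_i,\ \ \sum_iS_{\VEC x^i}(u)\le S_{\VEC p}(u),\ u=1,\dots,T\Big\}.
\end{equation}
By \eqref{eq:nec}, no allocation of the finite market that is served without additional power has welfare above $W(\VEC p)$.

A solution of \eqref{eq:W} may split a consumer among several bundles. The next theorem rounds such a solution. The sets $\Gamma_n$ let us choose where the error is to be small.

\begin{theorem}\label{thm:round}
Let $D_1,\dots,D_N$ be sets of bundles, let $\VEC x^i\in\conv D_i$ and $\VEC x=\sum_i\VEC x^i$, and let $\Pi$ be linear. For $n=0,1,\dots$ let $\Gamma_n\subset[0,T]$ have at most $2^n$ points. There are $\VEC b^i\in D_i$ whose sum $\VEC d$ satisfies $\Pi(\VEC d)\ge\Pi(\VEC x)$ and
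\begin{equation}\label{eq:round}
|S_{\VEC d}(u)-S_{\VEC x}(u)|\le2Lu+4L\sum_{n\ge0}\dist\big(u,\Gamma_n\cup\{0\}\big),\qquad0\le u\le T.
\end{equation}
\end{theorem}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

\subsection{Competitive Equilibrium Analysis}

\begin{definition}\label{def:eq}
Prices $\pi_1,\dots,\pi_T$ and bundles $\VEC b^i\in X_i$, with sum $\VEC d$, form an \emph{$(R,E)$-equilibrium} if the following hold.
\begin{enumerate}
\item[(i)] Each $\VEC b^i$ maximizes $U_i(\VEC b)-\Pi(\VEC b)$ over $X_i$.
\item[(ii)] $\Pi(\VEC d)\ge\Pi(\VEC z)$ for every profile $\VEC z$ with $S_{\VEC z}\le S_{\VEC p}$.
\item[(iii)] For every ordering of $\VEC p$, the services sold have a schedule with peak at most $R$ and additional energy at most $E$.
\end{enumerate}
\end{definition}

The profiles $\VEC z$ in (ii) are the production plans allowed to the supplier in \cite{cont}. If $R=E=0$, then \eqref{eq:nec} shows that $\VEC d$ is one of them. In that case the definition gives an exact competitive equilibrium, in which consumers optimize, the supplier maximizes revenue and the market clears. Efficiency follows from the usual proof of the first welfare theorem.

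\begin{lemma}\label{lem:welfare}
Conditions (i) and (ii) imply $\sum_iU_i(\VEC b^i)\ge W(\VEC p)$.
\end{lemma}

\begin{proof}
Let $(\VEC x^i,v_i)$ solve \eqref{eq:W}. By (i), $U_i(\VEC b^i)-\Pi(\VEC b^i)\ge v_i-\Pi(\VEC x^i)$. Sum over $i$ and use (ii) with $\VEC z=\sum_i\VEC x^i$.
\end{proof}

The required peak depends on the supply through one number.

\begin{definition}\label{def:kappa}
The \emph{scarcity index} $\kappa=\kappa(\VEC p,L)$ is the largest length of a sequence of integers $1\le u_1<\dots<u_\kappa\le T$ with
\[
u_{j+1}\ge2u_j\quad\text{and}\quad p_{(u_{j+1})}\ge p_{(u_j)}+L,\qquad j<\kappa .
\]
\end{definition}

We have $1\le\kappa\le1+\min\{\log_2T,(p_1-p_T)/L\}$. Also, $\kappa$ is at most the number of distinct entries of $\VEC p$, and it does not change when a constant is added to $\VEC p$. We can now state the main result.

\begin{theorem}\label{thm:market}
For every supply profile $\VEC p$ and every finite set of consumers as above, there is an $(R,E)$-equilibrium with
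\begin{equation}\label{eq:RE}
R=\big(4\lceil\log_2\kappa\rceil+13\big)L,\qquad E=8LT.
\end{equation}
Its welfare is at least $W(\VEC p)$, and the schedule in (iii) is produced by a causal rule. The prices $\pi_h$ are nonnegative, non-decreasing and convex in $h$.
\end{theorem}

\begin{proof}
\textit{Step 1: Prices.} As in \cite{cont}, prices come from Lagrange multipliers. Solve \eqref{eq:W} for the profile $\VEC p'=\VEC p+(L/2)\VEC 1$. Let $(\VEC x^i,v_i)$ be a solution and put $\VEC x=\sum_i\VEC x^i$. The zero allocation satisfies all tail constraints strictly. So there are $\lambda_1,\dots,\lambda_T\ge0$ such that each $(\VEC x^i,v_i)$ maximizes $v-\sum_u\lambda_uS_{\VEC b}(u)$ over $(\VEC b,v)\in\conv H_i$, and
\begin{equation}\label{eq:cs}
\sum_u\lambda_uS_{\VEC x}(u)=\sum_u\lambda_uS_{\VEC p'}(u).
\end{equation}
Set $\pi_h=\sum_u\lambda_u(h-T+u)_+$. These prices have the stated shape, and $\Pi(\VEC b)=\sum_u\lambda_uS_{\VEC b}(u)$ by \eqref{eq:tail}.

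Let $D_i$ be the set of maximizers of $U_i-\Pi$ on $X_i$. A maximizer of a linear function on $\conv H_i$ is a convex combination of maximizers on $H_i$, so $\VEC x^i\in\conv D_i$. By \eqref{eq:cs}, $\Pi(\VEC x)\ge\Pi(\VEC z)$ whenever $S_{\VEC z}\le S_{\VEC p}$. Hence the bundles given by Theorem \ref{thm:round} satisfy (i) and (ii) for any choice of the sets $\Gamma_n$. They also satisfy
\begin{equation}\label{eq:excess}
S_{\VEC d}(u)-S_{\VEC p}(u)\le\tfrac52Lu+4L\,\Delta(u),\qquad\Delta(u)=\sum_{n\ge0}\dist\big(u,\Gamma_n\cup\{0\}\big).
\end{equation}

\textit{Step 2: Blocks.} Put $\alpha_1=1$. Let $\alpha_{j+1}$ be the least integer $u\le T$ with $u\ge2\alpha_j$ and $p_{(u)}\ge p_{(\alpha_j)}+L$, as long as one exists. The sequence ends at some $\alpha_J$ with $J\le\kappa$. Put $\beta_0=0$, $\beta_j=\alpha_{j+1}-1$ for $1\le j<J$, and $\beta_J=T$. The blocks $\{\alpha_j,\dots,\beta_j\}$ partition $\{1,\dots,T\}$.

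The integer $\beta_j$ fails at least one of the two conditions for $\alpha_{j+1}$. So block $j$ is \emph{short}, meaning $\beta_j<2\alpha_j$, or \emph{flat}, meaning $p_{(\beta_j)}<p_{(\alpha_j)}+L$. The set
\[
Z=\bigcup_{j=1}^J[\beta_j/2,\beta_j]
\]
contains all short blocks and the points $\beta_1,\dots,\beta_J$.

\textit{Step 3: Choice of $\Gamma_n$.} Let $r=\lceil\log_2\kappa\rceil$ and $G_m=\{2iT/(2m+1):i=1,\dots,m\}$. Every point of $[0,T]$ is within $T/(2m+1)$ of $G_m\cup\{0\}$. Take $\Gamma_0=G_1$, and for $n\ge1$ start with $\Gamma_n=G_{2^{n-1}}$. If $n>r$, divide each interval $[\beta_j/2,\beta_j]$ into $2^{n-1-r}$ equal parts and add their midpoints to $\Gamma_n$. This adds at most $J2^{n-1-r}\le2^{n-1}$ points, so $|\Gamma_n|\le2^n$.

\textit{Step 4: Energy.} For all $u\in[0,T]$,
\[
\Delta(u)\le\frac T3+\sum_{n\ge1}\frac T{2^n+1}\le\Big(\frac13+\frac13+\frac15+\frac19+\frac18\Big)T<\frac98T .
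\]
By \eqref{eq:excess}, $S_{\VEC d}(u)\le S_{\VEC p}(u)+7LT$.

\textit{Step 5: Peak.} Let $u\in[\beta_j/2,\beta_j]$. Each term of $\Delta(u)$ with $n\le r$ is at most $u$. For $n>r$, the nearest midpoint is within $\beta_j/(4\cdot2^{n-1-r})\le2^{r-n}u$. Thus $\Delta(u)\le(r+2)u$, and \eqref{eq:excess} gives
\begin{equation}\label{eq:onZ}
S_{\VEC d}(u)\le S_{\VEC p}(u)+(4r+11)Lu,\qquad u\in Z\cup\{0\}.
\end{equation}
This covers the short blocks.

Now let block $j$ be flat, and let $C$ be the affine function that agrees with $S_{\VEC p}$ at $\beta_{j-1}$ and $\beta_j$. By \eqref{eq:onZ} at these two points and convexity of $S_{\VEC d}$, we have $S_{\VEC d}(u)\le C(u)+(4r+11)Lu$ on $[\beta_{j-1},\beta_j]$. The slopes of $S_{\VEC p}$ on this interval differ by less than $L$, so $C(u)\le S_{\VEC p}(u)+L(u-\beta_{j-1})$. It follows that $S_{\VEC d}(u)\le S_{\VEC p}(u)+(4r+12)Lu$ for all $u=1,\dots,T$.

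\textit{Step 6: Delivery.} Steps 4 and 5 give \eqref{eq:short} with $\rho=(4r+12)L$ and energy bound $7LT\le\rho T$. Theorem \ref{thm:procure} gives (iii), by a causal rule, with the values in \eqref{eq:RE}. Lemma \ref{lem:welfare} gives the welfare bound.
\end{proof}

\begin{remark}
Definition \ref{def:eq} does not charge for additional power. Under the linear procurement cost of \cite{cont}, with unit price $c$, the bill is at most $8cLT$ however large the market is. The peak $R$ is at most $29L$ for every $T<2^{16}$. It is bounded independently of $T$ if the supply has a bounded number of levels.
\end{remark}

\begin{remark}
Replace each consumer by $m$ copies whose bundles and utilities are scaled by $1/m$. Then $W(\VEC p)$ is unchanged and $L$ becomes $L/m$. Since $\kappa\le1+\log_2T$, both $R$ and $E$ tend to zero as $1/m$. This quantifies the continuum approximation of \cite{cont}.
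\end{remark}

\section{Illustrative Cases}\label{sec-cases}

\subsection{No outside power is available}

The supplier can hold back part of its own supply, as in the mechanism of Milgrom and Watt \cite{mw}.

\begin{corollary}
Suppose $p_T\ge R$, with $R$ as in \eqref{eq:RE}. There are prices and bundles satisfying (i) that are served causally with no additional power and have welfare at least $(1-R/p_T)W(\VEC p)$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:market} to $\VEC p-R\VEC 1$, which has the same scarcity index. The schedule uses at most $q_t$ in slot $t$. With $\sigma=1-R/p_T$ we have $\sigma\VEC p\le\VEC p-R\VEC 1$. Since $(\VEC 0,0)\in H_i$, scaling a solution of \eqref{eq:W} by $\sigma$ shows that $W(\VEC p-R\VEC 1)\ge\sigma W(\VEC p)$.
\end{proof}

\subsection{Single services with standard power ratings}

If power is sold in a few fixed sizes, a standard total unimodularity argument can replace Theorem \ref{thm:round}.

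\begin{lemma}\label{lem:ratings}
Suppose every nonzero bundle in every menu is a single service with power in a finite set $\Lambda\subset(0,L]$. Then there is an $(R,RT)$-equilibrium with $R=L+\sum_{\ell\in\Lambda}\ell$. In particular, $R\le3L$ if $\Lambda\subset\{L,L/2,L/4,\dots\}$.
\end{lemma}

\begin{proof}
Now \eqref{eq:W} is a linear program, so the multipliers in Step 1 exist with $\VEC p'=\VEC p$. Write $\VEC x^i=\sum_{\VEC b\in D_i}\xi_{i,\VEC b}\VEC b$ as a convex combination. Let $n_{\ell,t}$ be the total weight $\xi$ on services of power $\ell$ and duration at least $t$. Consider all nonnegative weights that sum to one for each consumer and keep each $n_{\ell,t}$ between the floor and the ceiling of its present value.

The consumer constraints are supported on disjoint sets. Any two of the supports of the other constraints are nested or disjoint. The incidence matrix of a union of two such (laminar) families is totally unimodular \cite[Ch.~41]{schrijver}, so revenue is maximized at integer weights. The resulting bundles satisfy (i) and (ii), and $d_t\le x_t+\sum_{\ell\in\Lambda}\ell$ for all $t$. Apply Lemma \ref{lem:lldf} with $\hat q_t=q_t+\sum_{\ell\in\Lambda}\ell$.
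\end{proof}

\section{Finite vs Continuum Market}\label{sec-compare}

We now fix the supply profile and construct consumers for whom the continuum welfare is hard to reach. The bounds hold for all allocations and schedules, whether or not they are priced or causal. By Lemma \ref{lem:welfare} they apply to every $(R,E)$-equilibrium. Part (b) uses the binary tree pattern of Haar functions, a familiar device in discrepancy theory; compare the logarithmic lower bound for prefix sums in \cite{nn}. The work here is to embed that pattern in a given supply profile.

\begin{theorem}\label{thm:lower}
Fix $L>0$ and a supply profile $\VEC p$.
\begin{enumerate}
\item[(a)] If $p_T>0$ and $0<\epsilon<1$, there is a finite set of single-service consumers for which every allocation of welfare at least $W(\VEC p)$ needs additional energy at least $(1-\epsilon)LT$.
\item[(b)] There is a finite set of consumers, with at most two services in any bundle, for which every allocation of welfare at least $W(\VEC p)$ needs a peak of at least $(\frac14\log_2\kappa-3)L$.
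\end{enumerate}
\end{theorem}

\begin{proof}
All menus below are finite, and every nonzero bundle has utility $1$. Any profile $\VEC f$ is a finite sum of single services of power at most $L$. By \emph{filling} $\VEC f$ we mean introducing one consumer for each of these services, with that service as her only nonzero bundle.

(a) Let $\eta=\min\{p_T,\epsilon L\}$. Fill $\VEC p-\eta\VEC 1$ and add one consumer with menu $\{\VEC 0,L\VEC 1\}$. With $N$ consumers in all, $W(\VEC p)\ge N-1+\eta/L$. An allocation with this welfare must serve everyone. Then $S_{\VEC d}(T)-S_{\VEC p}(T)=(L-\eta)T$, and \eqref{eq:nec} applies.

(b) Let $u_1,\dots,u_\kappa$ be as in Definition \ref{def:kappa}. Put $k=\lfloor\log_2((\kappa+2)/3)\rfloor$ and $n=3(2^k-1)$. Then $n\le\kappa-1$ and $k>\log_2\kappa-3$. It is enough to force a peak of $(k/4-2)L$, and we may assume $k\ge1$.

\textit{Consumers.} For $j=1,\dots,n$ let $\VEC c^j=\VEC e^{T+1-u_{j+1}}$. Thus $c^j_{(u)}=1$ exactly when $u\ge u_{j+1}$. Take a complete binary tree with $k$ levels, and give each node three of the positions $1,\dots,n$. The positions are assigned recursively in this order: the first position of the root, the left subtree, the second position of the root, the right subtree, the third position of the root.

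A node with positions $j_1<j_2<j_3$ is a consumer with menu
\[
\big\{\VEC 0,\ \tfrac L2(\VEC c^{j_1}+\VEC c^{j_3}),\ L\VEC c^{j_2}\big\}.
\]
Set $(w_{j_1},w_{j_2},w_{j_3})=(L/4,L/2,L/4)$. If every node is split equally between her two nonzero bundles, the total demand of the nodes is $\sum_jw_j\VEC c^j$.

Define layers of the supply by
\[
g^j_t=\min\{w_j,(p_t-p_{(u_j)})_+\},\qquad j=1,\dots,n,
\]
and put $\VEC f=\VEC p-\sum_j\VEC g^j$. The intervals $[p_{(u_j)},p_{(u_j)}+w_j]$ are disjoint, and $f_t$ is the length of the part of $[0,p_t]$ outside them. So $\VEC f$ is a profile. Fill it.

Since $p_{(u_{j+1})}\ge p_{(u_j)}+L$, we have $\VEC g^j\ge w_j\VEC c^j$. Hence $\VEC f+\sum_jw_j\VEC c^j\le\VEC p$, and $W(\VEC p)$ equals the number of consumers. An allocation with this welfare gives everyone a nonzero bundle. Its demand is $\VEC d=\VEC f+\sum_jz_j\VEC c^j$, where $0\le z_j\le L$ and the three differences $z_j-w_j$ at each node are $\pm\frac L4(1,-2,1)$.

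\textit{A large prefix sum.} We claim that some $m\in\{1,\dots,n\}$ satisfies
\begin{equation}\label{eq:prefix}
\sum_{j\le m}(z_j-w_j)\ge kL/4 .
\end{equation}
The differences over any subtree sum to zero. If the root has sign $+$, the running sum is $L/4$ just before its left subtree. If it has sign $-$, the running sum is $L/4$ just before its right subtree. Repeating the argument in that subtree gains $L/4$ at each of the $k$ levels, which proves \eqref{eq:prefix}.

\textit{The shortfall.} Let $u=u_{m+1}$. For $j>m$ we have $u\le u_j$, so $S_{\VEC g^j}(u)=0$. For $j\le m$ we have
\[
S_{\VEC g^j}(u)\le w_ju,\qquad S_{\VEC c^j}(u)\ge u-u_{j+1}\ge(1-2^{j-m})u .
\]
Therefore
\[
\frac{S_{\VEC d}(u)-S_{\VEC p}(u)}u\ \ge\ \sum_{j\le m}(z_j-w_j)-L\sum_{j\le m}2^{j-m}\ \ge\ \Big(\frac k4-2\Big)L .
\]
By \eqref{eq:nec}, one of the $u$ slots of smallest supply needs at least this much additional power.
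\end{proof}

\begin{corollary}
Fix $L$ and a profile with $p_T>0$. In the worst case over finite sets of consumers, an $(R,E)$-equilibrium requires
\[
E=\Theta(LT),\qquad R=\Theta\big(L\log(2\kappa)\big),
\]
with absolute constants, and both orders are attained simultaneously. For $T\ge4$, the worst case of $R$ over all profiles is $\Theta(L\log\log T)$.
\end{corollary}

\begin{proof}
Theorem \ref{thm:market} gives the upper bounds. Theorem \ref{thm:lower}(a) with $\epsilon=1/2$ gives a market with $E\ge LT/2$ and $R\ge L/2$. Together with part (b), the worst case of $R$ is at least $L\max\{\frac12,\frac14\log_2\kappa-3\}$. Finally, the profile $p_{(u)}=L(1+\log_2u)$ has $\kappa=1+\lfloor\log_2T\rfloor$, the largest possible value.
\end{proof}

\section{Conclusions}\label{sec-conclusions}

In a forward market for DD services with a known supply profile and consumers of power at most $L$, the continuum assumption can be exchanged for additional energy $8LT$. Every consumer then chooses optimally at linear duration prices, welfare reaches the continuum optimum, and the loads are served causally. For each strictly positive supply profile, the energy bound and the peak bound $O(L\log(2\kappa))$ are optimal up to constants when bundles of two services are allowed.

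For single-service consumers with arbitrary power levels we have shown only that the worst-case peak lies between the orders $L$ and $L\log(2\kappa)$. Whether a constant multiple of $L$ suffices, as it does for the halving ratings of Lemma \ref{lem:ratings}, resembles the weighted prefix rounding questions in \cite{blrt}. The best constants in \eqref{eq:RE} are also undetermined.

\appendices
\section{Proof of Theorem \ref{thm:round}}

We follow the halving scheme of \cite{kk,bohus}, but preserve two kinds of quantities in each round. Values of the aggregate profile at suitable quantiles keep the slope of the error bounded. Tail energies at the points of $\Gamma_n$ then pin the error to zero at those points.

The Shapley--Folkman lemma \cite{starr} states that, for finitely many sets $Y_i\subset\mathbb R^m$, every point of $\sum_i\conv Y_i$ is a sum of points $y_i\in\conv Y_i$ with $y_i\in Y_i$ for all but at most $m$ indices. Call consumer $i$ \emph{fractional} if her current vector $\VEC x^i\in\conv D_i$ is not in $D_i$. Applying the lemma to the images of the sets $D_i$ under a linear map, and taking preimages, gives the following.

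\begin{quote}
$(*)$ Given a set $I$ of consumers and $m$ linear functions, the vectors $\VEC x^i$, $i\in I$, can be replaced by vectors in $\conv D_i$ so that the $m$ functions of their sum are unchanged and at most $m$ members of $I$ are fractional.
\end{quote}

\textit{One round.} Let $n\ge0$, and suppose the set $I$ of fractional consumers has at most $2^{n+2}$ members. Then $\VEC y=\sum_{i\in I}\VEC x^i$ is a profile with $y_1\le M$, where $M=2^{n+2}L$.

For any profile $\VEC z$ with $z_1\le M$, let $\tilde z$ be the piecewise linear function on $[0,T+1]$ with values $M,z_1,\dots,z_T,0$ at $0,1,\dots,T+1$. It is continuous and non-increasing. For fixed $\tau$, the value $\tilde z(\tau)$ is a constant plus a linear function of $\VEC z$. Choose points
\[
T+1=\tau_0>\tau_1>\dots>\tau_{2^n}=0\quad\text{with}\quad\tilde y(\tau_j)=4Lj .
\]

Apply $(*)$ to $I$ so as to preserve
\begin{itemize}
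\item the revenue $\Pi(\VEC y)$,
\item the $2^n-1$ values $\tilde y(\tau_j)$ for $0<j<2^n$,
\item the at most $2^n$ values $S_{\VEC y}(\gamma)$ for $\gamma\in\Gamma_n$.
\end{itemize}
These are at most $2^{n+1}$ linear conditions, so at most $2^{n+1}$ consumers remain fractional.

Let $\VEC y'$ be the new sum over $I$. It is again a profile with $y'_1\le M$. On $[\tau_{j+1},\tau_j]$ both $\tilde y$ and $\tilde y'$ are non-increasing, and both run from $4L(j+1)$ to $4Lj$. Hence $|y'_t-y_t|\le4L$ for all $t$. The function $S_{\VEC y'}-S_{\VEC y}$ is therefore $4L$-Lipschitz. It vanishes on $\Gamma_n\cup\{0\}$, so
\begin{equation}\label{eq:oneround}
|S_{\VEC y'}(u)-S_{\VEC y}(u)|\le4L\dist\big(u,\Gamma_n\cup\{0\}\big).
\end{equation}

\textit{All rounds.} Choose $n_0\ge0$ with $2^{n_0+2}\ge N$, and perform the rounds $n=n_0,n_0-1,\dots,0$. Each round leaves few enough fractional consumers for the next. At the end, total revenue is unchanged and at most two consumers are fractional.

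For each of them, replace the current vector $\VEC x^i\in\conv D_i$ by some $\VEC b^i\in D_i$ with $\Pi(\VEC b^i)\ge\Pi(\VEC x^i)$. Each replacement changes every entry by at most $L$, so together they change the tail energy at $u$ by at most $2Lu$. Adding this to the errors \eqref{eq:oneround} proves \eqref{eq:round}. \hfill$\square$

\end{document}
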